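# Cut Generation for Multivariate CVaR Constraints Requires Time $(nk)^{d/2-o(d)}$ under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

Abstract: We study the cut generation problem for a multivariate conditional value-at-risk constraint with a fixed number $d$ of criteria, $n$ scenarios, and $k$ benchmark scenarios in the tail. For any fixed scalarization polytope, vertex enumeration solves it in $O(n^2(nk)^{d/2})$ arithmetic operations. Assuming the Strong Exponential Time Hypothesis, we prove that this worst-case exponent is optimal up to a factor that tends to one as $d$ grows, for every polynomial growth rate of $k$. The lower bound holds for equally likely scenarios with polynomially bounded integer data. In particular, time $n^{d/2-o(d)}$ is necessary even when the tail contains at most $2d$ scenarios. Under the same hypothesis, testing $n$ linear inequalities in $d$ variables for degeneracy requires time $n^{d/2-o(d)}$, and the colored version of affine degeneracy testing requires time $n^{d-o(d)}$.

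*Keywords*: stochastic programming; multicriteria optimization; conditional value-at-risk; cut generation; fine-grained complexity; degeneracy testing

## 1. Introduction

A decision with several uncertain outcomes is often required to be no riskier than a benchmark under every admissible weighting of the criteria. Dentcheva and Ruszczyński (2009) and Homem-de-Mello and Mehrotra (2009) express this requirement through stochastic dominance. Noyan and Rudolf (2013) express it through conditional value-at-risk (CVaR). Their algorithm repeatedly solves a nonconvex *cut generation problem*, which finds a violated weighting or proves that none exists.

Küçükyavuz and Noyan (2016) address this step, which dominates the running time as the number of scenarios grows. They reduce the number of binary variables from quadratic to linear and describe the convex hulls of single-scenario substructures. They also fix variables, using the fact that few scenarios belong to the tail at a typical confidence level. Their work raises a natural question: with a fixed number of criteria, how much can any algorithm gain from a short tail?

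We answer this question to first order in the number of criteria, assuming the Strong Exponential Time Hypothesis (SETH). Suppose there are $d$ criteria, $n$ scenarios, and $O(n^\beta)$ tail scenarios, where $0\le\beta\le1$. Then the best worst-case exponent of $n$ is

$$(1+o(1))\,\frac{(1+\beta)d}{2}\qquad\text{as } d\to\infty .$$

Thus a short tail can halve the exponent, and asymptotically it can do no more. The upper bound is a short application of the sampling argument of Clarkson and Shor (1989). Our contribution is the lower bound, which covers all algorithms regardless of their formulations, cuts, or preprocessing. It needs $d$ to be large, and it says nothing about a particular small value such as $d=4$.

Earlier lower bounds for related problems are of two kinds. Under the Exponential Time Hypothesis, time $n^{\Omega(d)}$ is necessary for norm maximization over a polytope (Knauer et al., 2015) and for zonotope containment (Froese et al., 2026). These results leave the constant in the exponent undetermined. Sharper bounds are known for algorithms restricted to orientation tests: $\Omega(n^d)$ for affine degeneracy (Erickson and Seidel, 1995) and $\Omega(n^{\lceil d/2\rceil-1})$ for degeneracy of a convex hull (Erickson, 1999). For unrestricted algorithms, the first of these bounds serves as a conjecture from which others are derived (Munteanu et al., 2026). Our construction obtains both leading exponents from SETH, the first in its colored version. The recent refutation of the 3SUM hypothesis by Alman and Vassilevska Williams (2026) does not affect SETH.

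The proof builds on several existing ideas. Williams (2018) and Chen (2020) pack many Boolean tests into one integer inner product by Chinese remaindering, and then guess its value. Saha et al. (2026) use number fields to extend the resulting quadratic lower bounds to arbitrarily slowly growing dimension. Our Lemma 3.1 is a version of this idea for polynomials of higher degree; related encodings appear in Lenstra (1986) and Cascudo et al. (2018). We also use the representation of path sums by triangular systems (Valiant, 1979) and deformed products of polygons (Amenta and Ziegler, 1999).

Two steps are new. First, we route all clauses of a formula through a triangular system with only one unknown for each group of Boolean variables. Second, we realize about $nk$ choices for that unknown with two criteria and $O(n)$ scenarios, of which only $O(k)$ lie in the tail.

Section 2 collects definitions and known results. Section 3 proves the upper and lower bounds. Section 4 gives consequences for mixed-integer formulations and degeneracy testing, and Section 5 concludes.

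## 2. Basic Definitions and Known Results

Larger outcomes are preferred. We write $[n]=\{1,\dots,n\}$, $[x]_+=\max(x,0)$, and $\mathbb Z_q=\mathbb Z/q\mathbb Z$. Operations in $\mathbb Z_q^B$ are coordinatewise, and logarithms have base two. Lower bounds refer to the word RAM.

**2.1 CVaR and the cut generation problem** For $\alpha\in(0,1)$, the CVaR of a random variable $Z$ is (Rockafellar and Uryasev, 2000)

$$\mathrm{CVaR}_\alpha(Z)=\max_{\eta\in\mathbb R}\Big\{\eta-\frac1\alpha\,\mathbb E[\eta-Z]_+\Big\}.$$

If $Z$ has $n$ equally likely outcomes and $\alpha=k/n$, this is the mean of the $k$ smallest outcomes.

Let $\mathbf X$ and the benchmark $\mathbf Y$ be random vectors in $\mathbb R^d$, each with at most $n$ scenarios. The benchmark takes the values $\mathbf y_l$ with probabilities $q_l>0$. Let $C$ be a nonempty polytope contained in the unit simplex $\{\mathbf c\in\mathbb R^d_+:\sum_i c_i=1\}$. The cut generation problem is

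$$(\mathbf{CutGen})\qquad \min_{\mathbf c\in C}\ \mathrm{CVaR}_\alpha(\mathbf c^\top\mathbf X)-\mathrm{CVaR}_\alpha(\mathbf c^\top\mathbf Y).$$

A violated cut exists exactly when the optimal value is negative.

**Definition 2.1** *The* tail size $k$ *is the largest number of benchmark scenarios whose total probability is at most $\alpha$. If this number is zero, we set $k=1$.*

**2.2 The satisfiability hypothesis** SETH (Impagliazzo and Paturi, 2001) states that for every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. Our reductions are deterministic. They also apply to bounded-error algorithms if SETH is assumed for such algorithms.

**Proposition 2.1** *Assume SETH. For every $\delta>0$ there are $w$ and $\Delta$ such that no $O(2^{(1-\delta)N})$ algorithm decides satisfiability of $w$-CNF formulas in which each variable occurs in at most $\Delta$ clauses.*

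This is a standard consequence of the sparsification lemma of Impagliazzo et al. (2001). For every $w$ and $\delta'>0$, that lemma writes a $w$-CNF formula as a disjunction of at most $2^{\delta'N}$ such formulas, each with at most $c(w,\delta')N$ clauses. It takes time $2^{\delta'N}N^{O(1)}$. One then branches on the at most $\delta'N$ variables that occur more than $w\,c(w,\delta')/\delta'$ times.

**2.3 Number fields and lattices** We need two classical facts.

**Proposition 2.2** *There is a constant $\rho\ge1$ such that, for every power of two $b\ge2$, some totally real number field of degree $b$ has discriminant at most $\rho^b$ and has the prime $2$ completely split.*

This follows from the Golod–Shafarevich criterion with prescribed splitting (see Schoof, 1986; Tsfasman and Vlăduţ, 2002). Let a number field have $r$ infinite places, and let $\mathcal S$ be a finite set of its prime ideals. Suppose that the $2$-rank of the $\mathcal S$-class group is at least $2+2\sqrt{r+|\mathcal S|+1}$. The criterion gives an infinite pro-$2$ extension, unramified at all places, in which $\mathcal S$ splits completely.

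Apply it to the real quadratic field whose discriminant is a product of twenty distinct primes congruent to $1$ modulo $8$. The prime $2$ splits in this field, and we let $\mathcal S$ consist of its two factors. By genus theory, the $\mathcal S$-class group has $2$-rank at least $16$. An infinite pro-$2$ group has open subgroups of every $2$-power index. The corresponding fields are totally real and have the same root discriminant.

**Proposition 2.3 (Banaszczyk, 1993)** *For a full-rank lattice in $\mathbb R^b$, the Euclidean covering radius times the length of a shortest nonzero vector of the dual lattice is at most $b/2$.*

## 3. Running Time of Cut Generation with Multivariate CVaR Constraints

We first state the two bounds.

**Theorem 3.1** *For fixed $d\ge2$ and fixed $C$, problem* (**CutGen**) *can be solved deterministically in*

$$O\big(n^{\lfloor d/2\rfloor+2}k^{\lceil d/2\rceil}\big)\le O\big(n^2(nk)^{d/2}\big)$$

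*arithmetic operations, for arbitrary scenario probabilities.*

**Theorem 3.2** *Assume SETH. For every $\varepsilon\in(0,1)$ there is a $d_0$ with the following property. For every fixed $d\ge d_0$ and rational $\beta\in[0,1]$, no algorithm decides in time*

$$O\big(n^{(1-\varepsilon)(1+\beta)d/2}\big)$$

*whether the optimal value of* (**CutGen**) *is negative. This remains true under all of the following restrictions:*

- *$C$ is the unit simplex;*
- *$\mathbf X$ and $\mathbf Y$ each have $n$ equally likely scenarios;*
- *their entries are integers of absolute value at most $n^c$, for a constant $c=c(\varepsilon,d,\beta)$;*
- *$\alpha=k/n$ with $k\le 2d\,n^\beta$.*

**3.1 An enumeration algorithm** We derandomize the argument of Clarkson and Shor (1989) with the hash functions of Fredman et al. (1984).

Proof of Theorem 3.1. Problem (**CutGen**) is equivalent to minimizing

$$\Phi(\mathbf c,\eta)=\mathrm{CVaR}_\alpha(\mathbf c^\top\mathbf X)-\eta+\frac1\alpha\sum_l q_l[\eta-\mathbf c^\top\mathbf y_l]_+$$

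over $C\times\mathbb R$. The hyperplanes $\eta=\mathbf c^\top\mathbf y_l$ divide this set into pointed polyhedra, and $\Phi$ is concave on each of them. Hence some vertex $(\mathbf c^*,\eta^*)$ of the subdivision is optimal. It is determined by constraints of $C$ together with the equations $\eta=\mathbf c^\top\mathbf y_l$ for $l$ in a nonempty set $J_0$ of size at most $d$.

Let $J_1=\{l:\mathbf c^{*\top}\mathbf y_l<\eta^*\}$. Optimality in $\eta$ gives $\sum_{l\in J_1}q_l\le\alpha$, so $|J_1|\le k$. If a set $J$ contains $J_0$ and avoids $J_1$, then $(\mathbf c^*,\eta^*)$ is a vertex of

$$P_J=\{(\mathbf c,\eta):\mathbf c\in C,\ \eta\le\mathbf c^\top\mathbf y_l\ \text{ for } l\in J\}.$$

Choose a prime $p\in(n,2n]$ and let $r=2dk+1$. For each $a\in[p-1]$, partition the scenarios by the value of $(al\bmod p)\bmod r$. Each class has $O(n/k)$ members. Two distinct indices $l,l'$ share a class only if $a(l-l')$ is congruent modulo $p$ to a nonzero multiple of $r$ in $(-p,p)$. This happens for at most $2(p-1)/r$ values of $a$. Since $2dk<r$, for some $a$ no class meets both $J_0$ and $J_1$.

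It therefore suffices to try all $a$ and all nonempty unions $J$ of at most $d$ classes. There are $O(nk^d)$ choices. Each $P_J$ has $O((n/k)^{\lfloor d/2\rfloor})$ vertices, and they can be listed within that bound up to a logarithmic factor (Chazelle, 1993). We evaluate $\Phi$ at each vertex in $O(n)$ operations by weighted selection, and keep the best. □

**3.2 New developments: the lower bound** We convert a formula into a triangular system, then into a problem about signs of affine functions, and finally into (**CutGen**).

**3.2.1 Packing many residues into one** Given integers $g,A\ge2$, call an integer polynomial *admissible* if its degree is at most $g$ and the absolute values of its coefficients sum to at most $A$. The number of variables is unrestricted. A *packing* of $\mathbb Z_q^B$ into $\mathbb Z_Q$ is a pair of maps $E:\mathbb Z_q^B\to\mathbb Z_Q$ and $E^*:\mathbb Z_Q\to\mathbb Z_q^B$ such that

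$$E^*\big(P(E(\lambda_1),\dots,E(\lambda_r))\big)=P(\lambda_1,\dots,\lambda_r)\tag{1}$$

for every admissible $P$ and all $\lambda_1,\dots,\lambda_r\in\mathbb Z_q^B$. The maps need not be additive.

**Lemma 3.1** *For every $g\ge2$ there is a constant $C_g$ with the following property. For every power of two $A\ge2$ and every $B\ge1$, a packing of $\mathbb Z_A^B$ into some $\mathbb Z_Q$ with $Q\le A^{C_gB}$ can be tabulated in time $O(A^{C_gB})$.*

Proof. *Step 1: a packing from one field.* Let $b\ge2$ and $q\ge A$ be powers of two. Take a field of degree $b$ from Proposition 2.2, with ring of integers $\mathcal O$, and write $\theta^{(1)},\dots,\theta^{(b)}$ for the real conjugates of $\theta$. Complete splitting gives embeddings $\pi_1,\dots,\pi_b$ of $\mathcal O$ into the $2$-adic integers. They induce an isomorphism $\mathcal O/q\mathcal O\cong\mathbb Z_q^b$.

View $\mathcal O$ as a lattice in $\mathbb R^b$ through its conjugates. Its dual is the inverse different, whose nonzero elements have field norm at least $\rho^{-b}$ in absolute value. By the AM–GM inequality, they have length at least $\sqrt b/\rho$. Proposition 2.3 then bounds the covering radius of $\mathcal O$ by $\rho\sqrt b/2$. So every $\lambda\in\mathbb Z_q^b$ has a lift $\theta_\lambda\in\mathcal O$ with

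$$\frac1b\sum_{i\in[b]}|\theta_\lambda^{(i)}|^2\le q^2\rho^2.\tag{2}$$

Let $Q$ be the least power of two exceeding $(2Aq^2\rho^2)^{gb/2}$, and define $E(\lambda)=\pi_1(\theta_\lambda)\bmod Q$.

The function $\mu(\theta)=\frac1b\sum_i|\theta^{(i)}|^{2/g}$ is subadditive because $2/g\le1$. By (2) and Hölder's inequality, it is at most $q^2\rho^2$ on every product of at most $g$ lifts. Let $\theta$ be the difference of two admissible polynomials, each evaluated at lifts. Then $\mu(\theta)\le2Aq^2\rho^2$, and the AM–GM inequality gives

$$|\mathrm{Norm}(\theta)|\le\mu(\theta)^{gb/2}<Q.$$

The kernel of $\pi_1$ modulo $Q$ is an ideal of index $Q$, so its nonzero elements have absolute norm at least $Q$. Thus $\pi_1(\theta)\equiv0\pmod Q$ implies $\theta=0$. Consequently, the residue $P(E(\lambda_1),\dots,E(\lambda_r))$ alone determines $P(\theta_{\lambda_1},\dots,\theta_{\lambda_r})$, and hence its reduction $P(\lambda_1,\dots,\lambda_r)$. This defines $E^*$ on all residues that occur. We define it arbitrarily elsewhere.

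*Step 2: computing this packing.* Apply the covering bound to the residue $(0,1,\dots,b-1)$ modulo $b$. The resulting lift has $b$ distinct $2$-adic images, so it generates the field. Its conjugates have absolute value at most $\rho b^{3/2}$. A suitable field can therefore be found among the monic polynomials of degree $b$ with coefficients of $O(b\log b)$ bits.

For each candidate, we test irreducibility and total reality, and factor its discriminant by trial division. Given this factorization, an integral basis can be computed in polynomial time (see Lenstra, 1992). We then check the field discriminant, and check splitting by listing the homomorphisms $\mathcal O\to\mathbb Z_2$. The maps $\pi_i$ modulo $Q$ are obtained one binary digit at a time, by trying the $2^b$ extensions on the basis.

The Gram matrix of the basis is integral and positive definite, with entries of $b^{O(1)}$ bits. Elements satisfying (2) therefore have coordinates at most $q\,2^{b^{O(1)}}$, and we enumerate them to tabulate $E$. To tabulate $E^*$, start from the pairs $(E(\lambda),\lambda)$ in the finite ring $\mathbb Z_Q\times\mathbb Z_q^b$. Form all products of at most $g$ pairs and then all signed sums of at most $A$ products, one factor or summand at a time. Since $g$, $A$ and $q^b$ are at most $Q$, the total time is $2^{O(b^h)}Q^{O(1)}$ for an absolute integer constant $h$.

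*Step 3: composition.* Suppose we have packings of $\mathbb Z_q^{B'}$ into $\mathbb Z_{q'}$ and of $\mathbb Z_{q'}^b$ into $\mathbb Z_{q''}$. Encode $b$ blocks with the first packing and encode the results with the second. Applying (1) twice shows that this packs $\mathbb Z_q^{bB'}$ into $\mathbb Z_{q''}$.

Let $b\ge2$ be the least power of two with $b^h\ge B$, so that $b^h\le2^hB$. Compose $h$ packings from Step 1, starting with $q=A$, and fill the surplus coordinates with zeros. Each packing multiplies the logarithm of the modulus by $O(gb)$. The final modulus thus satisfies $\log Q=O(g^hB\log A)$, and Step 2 gives the time bound. □

**3.2.2 From a formula to a triangular system** Consider a $w$-CNF formula with $N$ variables, each occurring in at most $\Delta$ clauses. We may assume that every clause is nonempty and has distinct variables. Fix a rational $\beta\in[0,1]$, let $g=w\Delta$, and fix an integer $D>g$. Set

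$$\nu=\Big\lceil\frac N{D-g}\Big\rceil,\qquad u=\Big\lceil\frac{\nu+1}{1+\beta}\Big\rceil,\qquad \kappa=2^{\lfloor\beta u\rfloor},\qquad T=2^u/\kappa .$$

Then $T\kappa^2\ge2^\nu$, $\ \nu/2\le u\le\nu+1$, and $(1+\beta)u\le\nu+3$.

*Groups.* Color the variables greedily with $g$ colors so that the variables in each clause have distinct colors. Split each color class into as few groups of size at most $\nu$ as possible. This gives at most $N/\nu+g\le D$ groups, and we add empty groups to obtain exactly $D$. Let $\gamma(j)$ be the color of group $j$. Write $i\prec j$ if $i=0$ or $\gamma(i)<\gamma(j)$.

After adding dummy variables, split each group into three parts of sizes $\log T$, $\log\kappa$ and $\log\kappa$. An assignment $z$ is then described by indices $t_j\in[T]$ and $a_j,a_j'\in\{0,\dots,\kappa-1\}$ for $j\in[D]$.

*Slots.* Each group meets at most $\nu\Delta$ clauses. We can therefore assign the clauses greedily to $B=g\nu$ slots so that clauses in the same slot meet disjoint sets of groups. A slot holds at most $D$ clauses. Let $A$ be the least power of two with $A\ge(1+3D)^g$.

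Order the groups met by each clause by increasing color, and give the first one the predecessor $0$. We define the following vectors in $\mathbb Z_A^B$, with one coordinate for each slot.

- For $i\prec j$ and $r\in[3]$, the vector $\lambda_{ji}^r$ has a $1$ in a slot if some clause of that slot has a false literal in part $r$ of group $j$, and the predecessor of $j$ in that clause is $i$. It has a $0$ otherwise. This vector depends only on the assignment of part $r$ of group $j$.
- The vector $\sigma_j$ has a $1$ in a slot if $j$ is the last group of a clause in that slot. It has a $0$ otherwise.

Now set

$$\omega_0=1,\qquad \omega_j=\sum_{i\prec j}(\lambda_{ji}^1+\lambda_{ji}^2+\lambda_{ji}^3)\,\omega_i,\qquad P=\sum_{j\in[D]}\sigma_j\omega_j.\tag{3}$$

Suppose a clause meets group $j$. No other clause in its slot does so. By induction along the clause, the coordinate of $\omega_j$ in that slot is $1$ if all its literals up to group $j$ are false, and $0$ otherwise. Hence each coordinate of $P$ counts the violated clauses in its slot. Since $A>D$,

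$$P=0\iff z\text{ satisfies the formula}.\tag{4}$$

As a formal polynomial in the $\lambda_{ji}^r$ and $\sigma_j$, the expression $P$ has nonnegative coefficients and degree at most $g+1$. When all its variables equal one, each color multiplies the running sum of the $\omega_j$ by at most $1+3D$. Its coefficients therefore sum to at most $A$. We take $(E,E^*)$ and $Q$ from Lemma 3.1 with degree $g+1$, and regard values of $E$ as integers in $[0,Q)$.

*The system.* For $\xi\in\mathbb R^D$, with the convention $\xi_0=1$, define the affine functions

$$U^r_{j,a}(\xi)=\sum_{i\prec j}E\big(\lambda^r_{ji}(a)\big)\,\xi_i,\qquad V(\xi)=\sum_{j\in[D]}E(\sigma_j)\,\xi_j,$$

where $a$ indexes an assignment of part $r$ of group $j$. Let $M_0=1$ and, for $\gamma\in[g]$,

$$R_\gamma=Q(D+1)M_{\gamma-1},\qquad S_\gamma=5R_\gamma,\qquad W_\gamma=4\kappa S_\gamma,\qquad M_\gamma=(3T+1)W_\gamma .$$

When discussing group $j$, we write $R,S,W$ for the values at $\gamma(j)$. Let $\mathcal B=\prod_j[0,M_{\gamma(j)}]$. If the coordinates of color less than $\gamma(j)$ lie in their intervals, then $0\le U^r_{j,a}(\xi)\le R$. To an assignment $z$ we associate the system

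$$\xi_j=3t_jW+(a_j'-a_j)S+U^1_{j,t_j}(\xi)+U^2_{j,a_j}(\xi)+U^3_{j,a_j'}(\xi),\qquad j\in[D].\tag{5}$$

Call an integer $v$ *accepting* if $0\le v\le DQM_g$ and $E^*(v\bmod Q)=0$.

**Proposition 3.1** *System (5) has a unique solution $\xi(z)$. It lies in $\mathcal B$ and satisfies $|\xi_j(z)-3t_jW|<W/4$ for all $j$. The assignment $z$ satisfies the formula if and only if $V(\xi(z))$ is accepting.*

Proof. Solving in order of color gives a unique solution, which is integral. Inductively,

$$|\xi_j-3t_jW|\le(\kappa-1)S+3R<W/4,$$

so $\xi_j\in[0,M_{\gamma(j)}]$. In particular, $0\le V(\xi(z))\le DQM_g$.

Both $S$ and $W$ are multiples of $Q$. Modulo $Q$, system (5) is therefore recursion (3) with each vector replaced by its encoding. By (1), $E^*(V(\xi(z))\bmod Q)$ equals the vector $P$ in (3). The claim follows from (4). □

Since $\log A=O(\log D)$ and $B=g\nu$, the definitions give

$$\log(DQM_g)=O(\nu\log D),\tag{6}$$

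with a constant depending only on $g$. For large $D$, this is a small fraction of $N$, so we can afford to try every accepting value.

**3.2.3 A sign problem with few selected pairs** An instance of (**Sign**) consists of the following data, in which all functions are affine with integer coefficients:

- pairs of functions $(f_i,f_i')$ for $i\in[m]$;
- constraints $\psi_l\ge0$, which include bounds $-M$ and $M$ on every variable;
- an integer $s$ with $0\le s\le m$.

A *solution* is a point satisfying the constraints, together with a set $I\subseteq[m]$ of size $s$, such that at this point

$$f_i,f_i'\le0\quad(i\in I),\qquad f_i,f_i'\ge0\quad(i\notin I).$$

We construct an instance $\mathcal I(v,s)$ in the $2D$ variables $\xi_j,h_j$. For group $j$ and $\tau\in[3T+1]$, let

$$\varphi_\tau=\sum_{i=1}^{\tau}(\xi_j-iW).$$

For each $t\in[T]$, the group has two *bundles* of functions, numbered $3t-1$ and $3t$:

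$$L_{3t-1,a}=\varphi_{3t-1}-aS+U^2_{j,a},\qquad L_{3t,a}=\varphi_{3t}-aS-U^1_{j,t}-U^3_{j,a}\qquad(0\le a<\kappa).$$

On $\mathcal B$, every bundle $\tau$ satisfies

$$L_{\tau,0}>L_{\tau,1}>\dots>L_{\tau,\kappa-1},\qquad |L_{\tau,a}-\varphi_\tau|<W/4.\tag{7}$$

Moreover, $L_{3t-1,a}=L_{3t,a'}$ is exactly equation $j$ of (5) for the indices $(t,a,a')$.

Let $M=(3T+1)M_g$ and $K=2D(\kappa-1)+1$. The constraints are the bounds $\pm M$, the conditions $\xi\in\mathcal B$ and $V(\xi)=v$, and for every group

$$h_j\ge\varphi_\tau-W/4\quad(\tau\in[3T+1]),\qquad h_j\ge L_{\tau,\kappa-1}\quad(\text{each bundle }\tau).\tag{8}$$

Each bundle contributes $K+\kappa-1$ pairs:

- $K$ copies of $(h_j-L_{\tau,0},\ h_j-L_{\tau,0})$;
- the pairs $(h_j-L_{\tau,a-1},\ h_j-L_{\tau,a})$ for $1\le a<\kappa$.

**Proposition 3.2** *There is an assignment $z$ with $V(\xi(z))=v$ if and only if $\mathcal I(v,s)$ has a solution for some integer $s$ with*

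$$2DK\le s\le2DK+2D(\kappa-1).\tag{9}$$

Proof. Given $z$, take $\xi=\xi(z)$. For a group with indices $(t,a,a')$, let $h_j=L_{3t-1,a}=L_{3t,a'}$. Then $|h_j|\le M$. By (7), $h_j>\varphi_\tau-W/4$ for $\tau\in\{3t-1,3t\}$.

By Proposition 3.1, the increment $\varphi_\tau-\varphi_{\tau-1}=\xi_j-\tau W$ exceeds $3W/4$ for $\tau\le3t-1$. It is less than $-3W/4$ for $\tau\ge3t+1$. Hence $h_j>\varphi_\tau+W/2$ for all $\tau\notin\{3t-1,3t\}$. Thus (8) holds, and the pairs of all other bundles are positive.

From bundle $3t-1$, select the $K$ copies and the first $a$ remaining pairs. From bundle $3t$, select the $K$ copies and the first $a'$ remaining pairs. By (7), this is a solution with $s=2DK+\sum_j(a_j+a_j')$.

Conversely, take a solution with $s\ge2DK$. Call a bundle *used* if one of its pairs is selected. For a used bundle $\tau$ of group $j$, we have $L_{\tau,0}\ge h_j\ge L_{\tau,\kappa-1}$. No pair has members of strictly opposite signs, so $h_j=L_{\tau,a}$ for some $a$.

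By (7) and (8), $\varphi_\tau+W/4>h_j\ge\varphi_{\tau\pm1}-W/4$. This gives

$$(\tau-\tfrac12)W<\xi_j<(\tau+\tfrac32)W.$$

The numbers of two used bundles in one group therefore differ by less than two. So a group has at most two used bundles, and if it has two, they are $3t-1$ and $3t$ for some $t$.

If some group had fewer than two used bundles, then

$$s\le(2D-1)(K+\kappa-1)<2DK,$$

a contradiction. Every group thus satisfies an equation $L_{3t-1,a}=h_j=L_{3t,a'}$. These indices define an assignment $z$ with $\xi=\xi(z)$, and the constraints give $V(\xi(z))=v$. □

**3.2.4 From the sign problem to (CutGen)** Averaging the scenarios in pairs cannot decrease CVaR. It leaves CVaR unchanged exactly when some tail consists of whole pairs. The next lemma uses this observation.

**Lemma 3.2** *Fix $d\ge2$. An instance of* (**Sign**) *with $d-1$ variables, $m$ pairs and $m_0$ constraints can be converted in $O(m+m_0)$ arithmetic operations into an instance of* (**CutGen**) *over the unit simplex with*

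$$n=2(m+m_0+2)\ \text{ equally likely scenarios},\qquad k=2s+2,\qquad\alpha=k/n.$$

*Its entries are integers, polynomially bounded in $n$ and the largest absolute input coefficient. Its optimal value is $-1$ if the given instance has a solution, and at least $1$ otherwise.*

Proof. The simplex with vertices $-M\mathbf 1$ and $-M\mathbf 1+2(d-1)M\mathbf e_i$, $i\in[d-1]$, contains $[-M,M]^{d-1}$. Identify its points with their barycentric coordinates $\mathbf c$. An affine function then becomes $\mathbf c^\top\mathbf f$, where the integer vector $\mathbf f$ lists its values at the vertices.

Let $H$ be one more than the largest absolute value of an input function on this simplex. Add the pair $(\psi_l,H)$ for each constraint, and add the two pairs $(0,H)$ and $(-H,0)$. We claim that (**Sign**) has a solution if and only if the following holds:

$(*)$ For some $\mathbf c$ and $\eta$, a set of exactly $s+1$ pairs has both members at most $\eta$, and every other pair has both members at least $\eta$.

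A solution gives $(*)$ with $\eta=0$, by also selecting $(-H,0)$. Conversely, in $(*)$ the last two pairs force $\eta=0$ or $|\eta|\ge H$. Every pair has a member in $(-H,H)$, so $|\eta|\ge H$ would force all pairs or no pairs to be selected. This is impossible because $1\le s+1<n/2$. Hence $\eta=0$. The pair $(-H,0)$ is then selected and the pairs containing $H$ are not. Thus all constraints hold, and exactly $s$ original pairs are selected. This proves the claim.

Let the scenarios of $\mathbf Y^0$ be the members of all pairs. Let the scenarios of $\mathbf X^0$ be the midpoints of the pairs, each taken twice. Write $\Sigma_k$ for the sum of the $k$ smallest outcomes, and define

$$G(\mathbf c)=\Sigma_k(\mathbf c^\top\mathbf X^0)-\Sigma_k(\mathbf c^\top\mathbf Y^0)=\min_{|I|=s+1}\sum_{i\in I}\mathbf c^\top(\mathbf f_i+\mathbf f_i')-\Sigma_k(\mathbf c^\top\mathbf Y^0).$$

Then $G\ge0$. Equality holds exactly when the members of some $s+1$ pairs form a set of $k$ smallest outcomes of $\mathbf c^\top\mathbf Y^0$. So $\min G=0$ is equivalent to $(*)$.

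Subdivide the simplex by the hyperplanes on which two distinct scenario vectors of $\mathbf X^0$, or of $\mathbf Y^0$, tie. These hyperplanes have integer normals with entries at most $4H$ in absolute value. On each cell, $G$ is linear with integer coefficients, so its minimum is attained at a vertex of the subdivision. By Cramer's rule, the coordinates of that vertex have a common denominator at most $\Gamma=d!\,(4H)^d$. Therefore $\min G$ is either $0$ or at least $1/\Gamma$.

Finally, set $\mathbf Y=2k\Gamma\,\mathbf Y^0$ and $\mathbf X=2k\Gamma\,\mathbf X^0-\mathbf 1$. These vectors are integral, and the objective of (**CutGen**) equals $2\Gamma G(\mathbf c)-1$. □

**3.2.5 Completing the reduction**

Proof of Theorem 3.2. Take $w$ and $\Delta$ from Proposition 2.1 with $\delta=\varepsilon/2$, and let $g=w\Delta$. Suppose that an algorithm as in the theorem exists for some $\beta$ and some $d$ with $D:=\lfloor(d-1)/2\rfloor>g$.

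Given a formula, tabulate the packing. For every accepting $v$ and every $s$ satisfying (9), construct $\mathcal I(v,s)$, adding one bounded dummy variable if $d$ is even. Apply Lemma 3.2 and run the algorithm. By Propositions 3.1 and 3.2, the formula is satisfiable exactly when one of the optimal values is negative.

We check the restrictions in the theorem. For fixed $d$, each instance has $2^u\le n=O(2^u)$. Its entries are $2^{O(\nu)}=n^{O(1)}$ by (6) and Lemma 3.2. By (9) and $2D+1\le d$,

$$k=2s+2\le4D(2D+1)(\kappa-1)+4D+2\le2d^2(\kappa-1)+2d.$$

If $\beta=0$, then $\kappa=1$ and $k\le2d$. If $\beta>0$, add constant pairs $(1,1)$ before applying Lemma 3.2, until $n\ge d^{1/\beta}2^u$. These pairs can never be selected, and we still have $n=O(2^u)$. Now $k\le2d^2\kappa\le2d\,n^\beta$.

Since $(1+\beta)u\le\nu+3$ and $d/2\le D+1$, each call takes time $O(2^{(1-\varepsilon)(D+1)\nu})$. By Lemma 3.1 and (6), the number of calls and all remaining work are $O(2^{C'\nu\log D})$, where $C'$ depends only on $g$. The total time is therefore $O(2^{\zeta N})$, with

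$$\zeta=\frac{(1-\varepsilon)(D+1)+C'\log D}{D-g}.\tag{10}$$

As $D\to\infty$, we have $\zeta\to1-\varepsilon$. Hence $\zeta<1-\varepsilon/2$ for all $d$ beyond a threshold that depends only on $\varepsilon$. For such $d$, this contradicts Proposition 2.1. □

**Remark 3.1** *For $\beta=1$, Theorem 3.2 holds at any prescribed rational confidence level $\alpha\in(0,1)$. Add pairs $(1,1)$ and $(-1,-1)$, increasing $s$ by one for each pair of the second kind, so that $k/n=\alpha$. This enlarges $n$ by at most a constant factor.*

**Remark 3.2** *The tail size $2d$ for $\beta=0$ is optimal up to a constant factor. With equal probabilities, one can enumerate the $k$ tail scenarios of $\mathbf X$ and solve a linear program for each choice. This takes time $n^{k+O(1)}$.*

## 4. Consequences for Formulations and Degeneracy Testing

The lower bound limits how far the number of binary variables in a formulation of (**CutGen**) can be reduced.

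**Corollary 4.1** *Assume SETH, and fix $c_0\ge1$ and $\varepsilon\in(0,1)$. For all sufficiently large $d$ and all rational $\beta\in[0,1]$, no $O(n^{c_0})$-time procedure converts every instance of Theorem 3.2 into a mixed-binary linear program whose optimal value has the same sign and which has at most $(1-\varepsilon)(1+\beta)\frac d2\log n$ binary variables.*

Proof. Enumerate the binary variables and solve the remaining linear programs. The exponent of $n$ is at most $(1-\varepsilon)(1+\beta)d/2+O(c_0)$. For large $d$, this contradicts Theorem 3.2 applied with $\varepsilon/2$. □

The triangular system also gives lower bounds for two basic geometric problems. The first is affine degeneracy testing in colored form, written in homogeneous coordinates. The second is the inequality form of testing a convex hull for degeneracy.

**Theorem 4.1** *Assume SETH. For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $d$, the following hold, even for integer data of magnitude $n^{O(1)}$.*

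*(i) Given $d+1$ lists of at most $n$ vectors in $\mathbb Z^{d+1}$, no $O(n^{(1-\varepsilon)d})$-time algorithm decides whether some choice of one vector from each list has determinant zero.*

*(ii) Given $n$ linear inequalities in $d$ variables, no $O(n^{(1-\varepsilon)d/2})$-time algorithm decides whether more than $d$ of them are tight at some feasible point.*

Proof. Choose $w$ and $\Delta$ as in the proof of Theorem 3.2, and use Section 3.2.2 with $\beta=0$. Then $\kappa=1$ and $T=2^{\nu+1}$. Write equation $j$ of (5) as $\xi_j=\ell_{j,t_j}(\xi)$. Whenever the coordinates of smaller color lie in their intervals,

$$0\le\ell_{j,1}(\xi)<\dots<\ell_{j,T}(\xi)\le M_{\gamma(j)}.\tag{11}$$

We create one instance for each accepting $v$.

(i) Take $D=d$. List $j$ contains the coefficient vectors of the affine functions $\xi_j-\ell_{j,t}(\xi)$, $t\in[T]$. The last list contains only the coefficient vector of $V(\xi)-v$. The linear parts of the first $d$ chosen functions form a unit triangular matrix when ordered by color. So the determinant vanishes exactly when their common zero $\xi(z)$ satisfies $V(\xi(z))=v$.

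(ii) Take $D=\lfloor d/2\rfloor$. Use the inequality $V(\xi)\le v$ and, for every $j\in[D]$, the inequalities

$$\ell_{j,1}(\xi)\le\xi_j\le\ell_{j,T}(\xi),\qquad h_j\ge\sum_{t=1}^{\tau}\big(\xi_j-\ell_{j,t}(\xi)\big)\quad(\tau\in[T-1]).$$

If $d$ is odd, add one variable with a nonnegativity constraint. By induction on color, (11) holds at every feasible point. The increments of the displayed sums are therefore strictly decreasing. Their maximum is attained twice if $\xi_j=\ell_{j,t}(\xi)$ for some $1<t<T$, and once otherwise.

Thus at most two inequalities of group $j$ are tight, and a suitable $h_j$ makes two of them tight exactly when $\xi_j=\ell_{j,t}(\xi)$ for some $t\in[T]$. It follows that more than $d$ inequalities can be tight exactly when $V(\xi(z))=v$ for some $z$.

In both cases $n=O(2^\nu)$. By Proposition 3.1, an algorithm with the stated running time would decide satisfiability with exponent at most (10). For large $d$, this contradicts Proposition 2.1. □

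Both leading exponents are attained. For (i), fix $d-1$ vectors. If they are independent, sort the two remaining lists by direction in the quotient plane. This takes $O(n^d\log n)$ operations in total. For (ii), vertex enumeration takes $n^{\lfloor d/2\rfloor+O(1)}$ operations.

## 5. Conclusions

Under SETH, we have determined the worst-case exponent of cut generation for multivariate CVaR constraints to first order in the number of criteria. With $O(n^\beta)$ tail scenarios it is $(1+\beta)d/2$, for equal and for general probabilities. No formulation, family of valid inequalities, or variable fixing rule can lower this leading term. The same construction gives the leading exponents of two degeneracy tests.

The reduction loses a term $o(d)$ in the exponent, so it does not determine the exact exponent for a given small number of criteria. It also leaves open whether Theorem 4.1(i) holds when all vectors are chosen from a single list.
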